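# The Ramification of Smoothing Paths for Convex Quadratically Constrained and Semidefinite Programming without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the paths followed by smoothing Newton and interior point methods reach the solution set when neither strict complementarity nor nonsingularity is assumed. Consider a solvable monotone semidefinite linear complementarity problem of order $N\ge2$. Its central paths, including the infeasible and the Alizadeh–Haeberly–Overton weighted ones, are jointly analytic in their parameters and in $\nu^{1/q}$ at the limit $\nu=0$ of the barrier parameter. The least such $q$ is the least common denominator of the decay exponents of the eigenvalues. We prove that $q\le3^{N-1}$, and that $q\le 2^{N-2}$ for a semidefinite program with a KKT point. For a convex quadratically constrained quadratic program with $n$ variables, $m$ constraints, a Slater point and a nonempty bounded solution set, $q$ is a power of two not exceeding $2^{\min\{m,n\}}$. All three bounds are attained.

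**Keywords:** smoothing path, central path, strict complementarity, analyticity, ramification index

**Mathematics Subject Classification (2020):** 90C33, 90C22, 90C51

## 1. Introduction

Consider the convex quadratically constrained quadratic program (QCQP)

$$
\min\ f_0(x)\quad\text{s.t.}\quad f(x)\le0, \tag{1.1}
$$

where $x\in\Re^n$, $f=(f_1,\dots,f_m)^T$, $f_j(x)=\frac12x^TP^jx+(a^j)^Tx+b_j$, and $P^0,\dots,P^m$ are positive semidefinite. It can be written as a semidefinite program (SDP). The optimality conditions of an SDP are in turn a monotone semidefinite linear complementarity problem

$$
(X,S)\in\mathcal M,\quad X\succeq0,\quad S\succeq0,\quad\langle X,S\rangle=0, \tag{1.2}
$$

where $\mathcal M$ is an affine space of pairs of symmetric $N\times N$ matrices. Smoothing Newton methods and interior point methods both replace the last condition by $XS=\nu I$, or a variant of it, and let $\nu\downarrow0$. Their local speed depends on how the resulting path arrives at the solution set. The *ramification index* of a path is the least positive integer $q$ for which it is an analytic function of $\nu^{1/q}$ at $\nu=0$.

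For the monotone linear complementarity problem (LCP) this matter is well understood. Stoer and Wechs [18] showed that weighted and infeasible paths are jointly analytic in $\sqrt\nu$ and their parameters. This gives superlinearly convergent methods without strict complementarity [19].

Huang, Sun and Zhao [10] extended a smoothing Newton method from the LCP to (1.1). They proved superlinear convergence under a nonsingularity condition, and also under strict complementarity together with second-order and constant range conditions. Their work raises two questions. What do these two situations have in common, and what does the smoothing path look like outside them?

For the SDP, analyticity under strict complementarity is due to Halická [9], following Goldfarb and Scheinberg [8]. Preiß and Stoer [16] and Lu and Monteiro [12] extended it to the weighted paths associated with the direction of Alizadeh, Haeberly and Overton (AHO) [1]. Without strict complementarity, a special class was analyzed in [7], and estimates in terms of the singularity degree were given in [17, 20].

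The best general results that we know of concern strictly feasible SDPs. If there are $M$ equations, Basu and Mohammad-Nezhad bounded the ramification index by $2^{O(M^2+N^2M+N^4)}$ [4]. They also showed that the central path is within $O(\nu^{1/\gamma})$ of its limit, with $\gamma=2^{O(M+N^2)}$ [3]. Recently, Mohammad-Nezhad, Sampourmahani and Terlaky [13] proved that the AHO paths with weights near $I$ have a common ramification exponent. They note that their theorem gives neither joint analyticity nor uniform bounds on derivatives, and their superlinear convergence result assumes a uniform regularity condition.

In this paper we describe the limiting behavior for every solvable monotone problem (1.2) with $N\ge2$.

* In one fixed orthonormal basis, every AHO path, feasible or not, has $X\asymp\operatorname{diag}(\nu^{\alpha_i})$ and $S\asymp\operatorname{diag}(\nu^{1-\alpha_i})$, with the same rational exponents $\alpha_i$. The ramification index of each path is the least common denominator $q$ of the $\alpha_i$, and analyticity holds jointly in all parameters.
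* For an SDP, each exponent in $(0,1)$ is the midpoint of two other exponents, and every finite set with this property occurs. It follows that $q\le2^{N-2}$, so each path is within $O(\nu^{1/2^{N-2}})$ of its limit. For a general monotone problem, $q\le3^{N-1}$. These bounds are attained.
* For (1.1) with a Slater point and a nonempty bounded solution set, $q=2^\ell$ with $\ell\le\min\{m,n\}$. The smoothing path of [10], with regularization and penalty coefficients proportional to $\mu^2$, is analytic in its parameter $\mu=\sqrt\nu$ exactly when $\ell\le1$. Both situations treated in [10] lie in this class.

Rescaling the path and applying the implicit function theorem is the method of [9, 12, 16, 18], where the scaling is known beforehand. The new steps are a proof that a scaling in a fixed basis always exists, and the midpoint law for its exponents. Related averaging relations occur for nonarchimedean SDPs [2] and for SDPs with large solutions [15]. Powers of two are familiar from the Hölder error bounds of Wang and Pang [22] and Sturm [20].

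Section 2 introduces the paths. We prove analyticity in Section 3 and study the exponents in Section 4. Section 5 treats the QCQP, and Section 6 gives a consequence for local convergence. Section 7 contains the examples that show sharpness. Some technical proofs are deferred to the Appendix.

## 2. Preliminaries

Let $\mathcal S^N$ be the space of symmetric $N\times N$ matrices, with $\langle X,S\rangle=\operatorname{tr}XS$ and $X\circ S=(XS+SX)/2$. Let $E=\mathcal S^N\times\mathcal S^N$. A pair $z=(X,S)\in E$ is called positive (semi)definite if both of its matrices are. Our standing assumption is the following.

**Assumption 2.1.**

(i) The direction space $\mathcal L$ of $\mathcal M$ has dimension $K=N(N+1)/2$, and $\langle X,S\rangle\ge0$ for all $(X,S)\in\mathcal L$.

(ii) Problem (1.2) has a solution $z^*=(X^*,S^*)$.

An SDP is the case $\mathcal L=L\times L^\perp$ for a subspace $L\subseteq\mathcal S^N$. In that case (ii) says that a KKT point exists. We call (1.2) *strictly feasible* if $\mathcal M$ contains a positive definite pair.

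Let $\mathcal R$ be the set of $R\in E$ such that $\mathcal M+\bar\nu R$ contains a positive definite pair $z^\circ$ for some $\bar\nu>0$. This set is open and contains $(I,I)-z^*$. It equals $E$ in the strictly feasible case. For $0<\nu\le\bar\nu$,

$$
z^\nu:=(1-\nu/\bar\nu)z^*+(\nu/\bar\nu)z^\circ \tag{2.1}
$$

is a positive definite pair in $\mathcal M+\nu R$. For a parameter $p=(W,R)$ in $\mathcal P:=\{W\succ0\}\times\mathcal R$, consider the system

$$
(X,S)\in\mathcal M+\nu R,\qquad X\circ S=\nu W,\qquad X\succ0,\ S\succ0. \tag{2.2}
$$

When $W=I$, the middle equation means $XS=\nu I$. To see the link with smoothing, let

$$
\phi(\mu,b)=\tfrac12\big(b+\sqrt{b^2+4\mu^2}\big).
$$

The positive definite pairs with $XS=\mu^2I$ are exactly those of the form $X=\phi(\mu,\Lambda)$, $S=X-\Lambda$ with $\Lambda\in\mathcal S^N$. Thus the smoothed normal equation is (2.2) with $W=I$, $R=0$ and $\nu=\mu^2$.

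The next two results are known [14, 16, 21]. Short proofs are given in Appendix I.

**Lemma 2.1.** *Let $A$, $B$ and $A\circ B$ be positive definite.*

(i) *Every eigenvalue of $AB$ is at least $\lambda_{\min}(A\circ B)$.*

(ii) *If symmetric matrices $\delta A,\delta B$, not both zero, satisfy $\delta A\circ B+A\circ\delta B=0$, then $\langle\delta A,\delta B\rangle<0$.*

**Proposition 2.1.** *Let Assumption 2.1 hold, and let $W\succ0$ and $\nu>0$. If $\mathcal M+\nu R$ contains a positive definite pair, then (2.2) has exactly one solution $z(\nu;p)$. At this solution the derivative of $(X,S)\mapsto X\circ S$ along $\mathcal L$ is nonsingular.*

We call $\nu\mapsto z(\nu;p)$, for $p\in\mathcal P$, a *path*. All asymptotic notation refers to $\nu\downarrow0$. A family $z(\nu)$ of positive semidefinite pairs is *admissible* if it is bounded, $\operatorname{dist}(z(\nu),\mathcal M)=O(\nu)$, and $\langle X(\nu),S(\nu)\rangle=O(\nu)$.

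**Lemma 2.2.** *Under Assumption 2.1, every path is admissible. Any two admissible families $(X,S)$ and $(X',S')$ satisfy*

$$
\langle X,S'\rangle+\langle X',S\rangle=O(\nu). \tag{2.3}
$$

**Proof:** On a path, $\langle X,S\rangle=\nu\operatorname{tr}W$ and $z-z^\nu\in\mathcal L$. Hence

$$
\frac{\nu}{\bar\nu}\big(\langle X,S^\circ\rangle+\langle X^\circ,S\rangle\big)\le\langle X,S^\nu\rangle+\langle X^\nu,S\rangle\le\langle X,S\rangle+\langle X^\nu,S^\nu\rangle=O(\nu).
$$

So the path is bounded, and therefore admissible.

The difference of two admissible families is bounded and lies within $O(\nu)$ of $\mathcal L$. Thus $\langle X-X',S-S'\rangle\ge-O(\nu)$, which gives (2.3). $\square$

We write $A\asymp B$ if $cB\preceq A\preceq CB$ for some constants $c,C>0$. A semialgebraic function of one variable is given, for small $\nu>0$, by a convergent Puiseux series (see [5]). Its least exponent is denoted by $\operatorname{ord}$. By uniqueness in (2.2), every path is semialgebraic.

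## 3. Normal form and analyticity

Fix $R^0\in\mathcal R$, taking $R^0=0$ in the strictly feasible case. We call $(X^0(\nu),S^0(\nu)):=z(\nu;I,R^0)$ the *reference path*. Apply (2.3) to its points at $\nu$ and $2\nu$. Since $S^0(2\nu)=2\nu X^0(2\nu)^{-1}$, we get $\operatorname{tr}\big(X^0(2\nu)^{-1}X^0(\nu)\big)=O(1)$. Hence, for some constant $C$,

$$
X^0(\nu)\preceq C\,X^0(2\nu). \tag{3.1}
$$

### 3.1. A scaling in a fixed basis

The eigenvectors of a semialgebraic matrix function may turn so slowly that no fixed basis displays the sizes of its eigenvalues. Inequality (3.1) excludes this.

**Lemma 3.1.** *Let $X(\nu)\succ0$ be bounded and semialgebraic, with $X(\nu)\preceq CX(2\nu)$ for small $\nu$. Then there are a constant orthonormal basis and rational numbers $0\le\alpha_1\le\dots\le\alpha_N$ such that, in this basis,*

$$
X(\nu)\asymp\operatorname{diag}(\nu^{\alpha_1},\dots,\nu^{\alpha_N}).
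$$

**Proof:** The sets $V_a:=\{v\in\Re^N:v^TX(\nu)v=O(\nu^a)\}$ are nested subspaces, by the triangle inequality for the norm defined by $X(\nu)$. Choose an orthonormal basis adapted to them. Then $V_a=\operatorname{span}\{e_i:\alpha_i\ge a\}$, where $\alpha_i=\operatorname{ord}X_{ii}$ and $\alpha_1\le\dots\le\alpha_N$.

Put $D=\operatorname{diag}(\nu^{\alpha_i/2})$. The positive definite matrix $D^{-1}XD^{-1}$ has a bounded diagonal, so it is bounded. It remains to bound its inverse.

Let $\mathcal V$ be the real vector space of convergent Puiseux series $v(\nu)$ with values in $\Re^N$ such that $v(\nu)^TX(\nu)v(\nu)=O(1)$. It contains every bounded series. It is also closed under the substitution $v(\nu)\mapsto v(2\nu)$, because

$$
v(2\nu)^TX(\nu)v(2\nu)\le C\,v(2\nu)^TX(2\nu)v(2\nu).
$$

Let $v\in\mathcal V$. Removing its bounded part leaves a finite sum $\sum_{j=1}^k\nu^{-b_j}v_j\in\mathcal V$, with distinct $b_j>0$ and constant vectors $v_j$. Repeated substitution gives

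$$
\sum_{j=1}^k2^{-sb_j}\,\nu^{-b_j}v_j\in\mathcal V,\qquad s=0,\dots,k-1.
$$

The coefficients $2^{-sb_j}$ form a nonsingular Vandermonde matrix. Hence each term $\nu^{-b_j}v_j$ lies in $\mathcal V$. This says that $v_j\in V_{2b_j}$, so $\nu^{-b_j}Dv_j$ is bounded. We conclude that $Dv$ is bounded for every $v\in\mathcal V$.

Now take $v=X^{-1}e_i/\sqrt{(X^{-1})_{ii}}$, for which $v^TXv=1$. The $i$-th entry of $Dv$ is $\sqrt{\nu^{\alpha_i}(X^{-1})_{ii}}$. Thus $DX^{-1}D$ has a bounded diagonal, as required. $\square$

Apply the lemma to $X^0$, and write all matrices in the resulting basis. This does not change the form of (2.2). If $X^0$ is block diagonal, we apply the lemma to each block and then sort the basis vectors, so that each of them belongs to a single block.

Since $S^0=\nu(X^0)^{-1}$ is bounded, all $\alpha_i$ lie in $[0,1]$. We call them the *exponents*, and denote their least common denominator by $q$.

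### 3.2. The rescaled system

Put $k_i=q\alpha_i$. For real $\rho\ne0$, of either sign, define

$$
\nu=\rho^{2q},\qquad D=\operatorname{diag}(\rho^{k_i}),\qquad T_\rho(X,S)=(D^{-1}XD^{-1},\ \nu^{-1}DSD). \tag{3.2}
$$

The map $T_\rho$ preserves positive definiteness and divides $\langle X,S\rangle$ by $\nu>0$.

For $Y\in\mathcal S^N$, let $Y^{[d]}$ be the matrix that keeps the entries $Y_{ij}$ with $\alpha_i+\alpha_j=2d$ and is zero elsewhere. The *component of degree $d$* of $z=(X,S)$ is

$$
z_d:=(X^{[d]},S^{[1-d]}).
$$

Then $z=\sum_dz_d$, a finite sum over $d\in[0,1]$ with $2qd$ an integer, and $T_\rho z=\sum_d\rho^{-2qd}z_d$.

**Lemma 3.2.** *Let Assumption 2.1 hold. For an admissible family, $T_\rho z(\nu)$ is bounded as $\rho\downarrow0$. For a path, its cluster points are positive definite. Every solution of (1.2) has only a component of degree $0$.*

**Proof:** We have $X^0\asymp D^2$ and $S^0\asymp\nu D^{-2}$. So (2.3), applied with the reference path, bounds the traces of both matrices of $(\tilde X,\tilde S)=T_\rho z(\nu)$.

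For a path, $\tilde X\tilde S$ is similar to $XS/\nu$. Lemma 2.1(i) then gives $\det\tilde X\det\tilde S\ge\lambda_{\min}(W)^N$, which proves the second claim.

A solution is a constant admissible family. Since it stays bounded under $T_\rho$, its components of positive degree vanish. $\square$

Next we extend the subspaces $T_\rho\mathcal L$ to $\rho=0$. By Gaussian elimination, $\mathcal L$ has a basis $b^1,\dots,b^K$ whose components of highest degree are linearly independent. Let $d_h$ be the highest degree in $b^h$, and set

$$
b^h(\rho):=\rho^{2qd_h}T_\rho b^h=\sum_{d\le d_h}\rho^{2q(d_h-d)}b^h_d.
$$

These vectors are polynomial in $\rho$. They are linearly independent for every $\rho$, including $\rho=0$. The space $\mathcal L_0:=\operatorname{span}\{b^1(0),\dots,b^K(0)\}$ has two properties:

(P1) $\langle X,S\rangle\ge0$ on $\mathcal L_0$, by continuity.

(P2) If $z\in\mathcal L_0$, then $z_d\in\mathcal L_0$ for all $d$, because each $b^h(0)$ has a single degree.

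By Lemma 3.2, $T_\rho z^*=z^*$. Hence $T_\rho(\mathcal M+\nu R)$ consists of the points

$$
(\tilde X,\tilde S)=z^*+\sum_d\rho^{2q(1-d)}R_d+\sum_{h=1}^Ky_hb^h(\rho),\qquad y\in\Re^K. \tag{3.3}
$$

Let $U=\tilde X\tilde S$, so that $XS=\nu DUD^{-1}$. For $\rho\ne0$, the equation $X\circ S=\nu W$ is equivalent to

$$
U_{ij}+\rho^{2(k_j-k_i)}U_{ji}-2\rho^{k_j-k_i}W_{ij}=0,\qquad i\le j. \tag{3.4}
$$

Substituting (3.3) into (3.4) gives $K$ polynomial equations $\Psi(y,\rho,p)=0$. They remain meaningful at $\rho=0$.

**Lemma 3.3.** *Let Assumption 2.1 hold and let $p\in\mathcal P$. If $\Psi(y,0,p)=0$ and the corresponding pair (3.3) is positive definite, then $\partial_y\Psi(y,0,p)$ is nonsingular.*

**Proof:** See Appendix II. $\square$

### 3.3. Analyticity

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and let $\bar p\in\mathcal P$.*

(i) *There are positive definite matrix functions $\tilde X,\tilde S$, analytic in $(\rho,p)$ near $(0,\bar p)$, such that, in the notation (3.2),*

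$$
X(\nu;p)=D\tilde XD,\qquad S(\nu;p)=\nu D^{-1}\tilde SD^{-1}. \tag{3.5}
$$

(ii) *The function $(\sigma,p)\mapsto z(\sigma^q;p)$, $\sigma>0$, extends analytically to a neighborhood of $(0,\bar p)$. Its values at $\sigma=0$ solve (1.2).*

(iii) *The path $z(\nu;\bar p)$ is analytic in $\nu^{1/q'}$ at $\nu=0$ if and only if $q$ divides $q'$.*

**Proof:** (i) By Lemma 3.2, $T_\rho z(\nu;\bar p)$ is bounded as $\rho\downarrow0$. Its coordinates $y$ in (3.3) are also bounded, since the $b^h(0)$ are independent. Let $\bar y$ be a cluster point. Then $\Psi(\bar y,0,\bar p)=0$, and the corresponding pair is positive definite.

Lemma 3.3 and the analytic implicit function theorem give an analytic solution $y(\rho,p)$ near $(0,\bar p)$. Its pair $(\tilde X,\tilde S)$ is still positive definite. For $\rho\ne0$ of either sign, $T_\rho^{-1}(\tilde X,\tilde S)$ solves (2.2) with $\nu=\rho^{2q}$. By Proposition 2.1, it equals $z(\rho^{2q};p)$.

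(ii) The map $T_\rho^{-1}$ is polynomial in $\rho$, so $z(\rho^{2q};p)$ extends analytically to $\rho=0$. By the last step, this extension is even in $\rho$. It is therefore analytic in $(\sigma,p)$ with $\sigma=\rho^2$. Letting $\nu\downarrow0$ in (2.2) gives (1.2).

(iii) Sufficiency follows from (ii). By (3.5), the $j$-th leading principal minor of $X(\nu;\bar p)$ has order $\alpha_1+\dots+\alpha_j$. If the path is analytic in $\nu^{1/q'}$, all these sums lie in $\frac1{q'}\mathbb Z$. Then so do all the $\alpha_i$, and $q$ divides $q'$. $\square$

**Remark 3.1.** The exponents are invariants of the problem. By Lemma 3.2, every admissible family of approximate solutions satisfies $X\preceq C\operatorname{diag}(\nu^{\alpha_i})$ and $S\preceq C\operatorname{diag}(\nu^{1-\alpha_i})$. By (3.5), every path attains these sizes. The same two results show that a strictly complementary solution exists exactly when all exponents are $0$ or $1$, that is, when $q=1$.

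## 4. The exponents

Let $\bar z=(\bar X,\bar S)$ be the value at $\rho=0$ of the rescaled reference path. Call a number $d$ a *midpoint* if

$$
d=(\alpha_i+\alpha_j)/2\quad\text{for some }i,j\text{ with }\alpha_i\ne\alpha_j\text{ and }\bar X_{ij}\ne0.
$$

If $X^0$ is block diagonal, the last condition forces $i$ and $j$ to belong to the same block.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, and let $\alpha\in(0,1)$ be an exponent.*

(i) *If $\alpha\ne1/2$, then $\alpha$ or $1-\alpha$ is a midpoint.*

(ii) *If the problem is an SDP, then $\alpha$ is a midpoint.*

**Proof:** Put $c(d)=\langle\bar X^{[d]},\bar S^{[d]}\rangle$. If $d$ is not a midpoint, only entries with $\alpha_i=\alpha_j=d$ contribute to $c(d)$. These entries form principal submatrices of the positive definite matrices $\bar X$ and $\bar S$. In that case $c(d)\ge0$, with strict inequality if $d$ is an exponent.

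By (3.3), $\bar z-z^*-R^0_1\in\mathcal L_0$. Here $z^*$ has degree $0$ and $R^0_1$ has degree $1$. So (P2) gives

$$
\bar z_d=(\bar X^{[d]},\bar S^{[1-d]})\in\mathcal L_0\qquad(0<d<1). \tag{4.1}
$$

(i) Apply (P1) to $\bar z_\alpha+s\bar z_{1-\alpha}$. Since $\alpha\ne1-\alpha$, we obtain $s\,(c(\alpha)+c(1-\alpha))\ge0$ for all real $s$. Thus $c(\alpha)+c(1-\alpha)=0$. This is impossible if neither $\alpha$ nor $1-\alpha$ is a midpoint.

(ii) For an SDP, $\langle X,S'\rangle=0$ for any two elements $(X,S)$ and $(X',S')$ of $\mathcal L$. The same holds in $T_\rho\mathcal L$, and hence in $\mathcal L_0$. Applying this to $\bar z_\alpha$ and $\bar z_{1-\alpha}$ gives $c(\alpha)=0$. So $\alpha$ is a midpoint. $\square$

For a monotone LCP, one can take $X^0$ diagonal. There are then no midpoints, and we recover the exponents $0,\frac12,1$ of [18]. In general, the midpoint relations determine the exponents through a linear system of the following kind.

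**Lemma 4.1.** *Let $G$ be a $k\times k$ matrix whose $i$-th row is $2e_i-e_i'\pm e_i''$. Here $e_i'$ is zero or a coordinate vector $e_j$ with $j>i$, and $e_i''$ is zero or any coordinate vector. Then $1\le|\det G|\le3^k$. If all signs are negative, then $|\det G|\le2^k$.*

**Proof:** Suppose that $Gy=0$ with $y\ne0$, and let $i$ be the last index at which $|y_i|$ is maximal. Then $|(e_i')^Ty|<|y_i|$ and $|(e_i'')^Ty|\le|y_i|$. This contradicts the $i$-th equation, so $\det G$ is a nonzero integer.

Write each row as $(e_i-e_i')+(e_i-e_i'')$ or as $(e_i-e_i')+e_i+e_i''$, according to its sign. Expanding the determinant by multilinearity gives at most $3^k$ terms, and $2^k$ terms if all signs are negative. In each term, every row has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Such matrices are totally unimodular, so each term is $0$ or $\pm1$. $\square$

**Theorem 4.2.** *Suppose that Assumption 2.1 holds and $N\ge2$. Let $\ell$ be the number of distinct exponents in $(0,1)$.*

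(i) *For an SDP, $q\le2^\ell\le2^{N-2}$.*

(ii) *For a strictly feasible SDP with $\ell\ge1$, also $\ell\le\min\{\dim L,\dim L^\perp\}-1$.*

(iii) *In general, $q\le3^{N-1}$.*

**Proof:** (i) We may assume $\ell\ge1$. Let $\beta_1<\dots<\beta_\ell$ be the exponents in $(0,1)$. By Theorem 4.1(ii), $2\beta_i=\beta'+\beta''$ for some exponents $\beta'>\beta_i>\beta''$. Taking $i=1$ and $i=\ell$ shows that $0$ and $1$ are exponents, so $\ell\le N-2$.

Move the terms equal to $0$ or $1$ to the right-hand side. This gives a system $G\beta=g$, with $g$ integral and $G$ as in Lemma 4.1 with negative signs. By Cramer's rule, $q$ divides $\det G$. Hence $q\le2^\ell$.

(ii) Now $R^0=0$, so (4.1) holds for $d=1$ as well. For the $\ell+1$ positive exponents $d$, the matrices $\bar X^{[d]}$ are nonzero and have disjoint supports. They lie in the span of the first matrices of the pairs $b^h(0)$. For $\rho\ne0$ the corresponding span has dimension $\dim L$, and rank cannot increase in a limit. Thus $\ell+1\le\dim L$. The same argument with $\bar S^{[d]}$, for the exponents $d<1$, gives $\ell+1\le\dim L^\perp$.

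(iii) Replace each exponent $\alpha$ by $\beta=\max\{\alpha,1-\alpha\}$. Let $\beta_1<\dots<\beta_k$ be the resulting values in $(\frac12,1)$. If $k=0$, then $q\le2$ and we are done.

Let $\alpha$ correspond to $\beta_i$. By Theorem 4.1(i), there are exponents $\alpha'\ne\alpha''$ with

$$
2\left|\alpha-\tfrac12\right|=\left|(\alpha'-\tfrac12)+(\alpha''-\tfrac12)\right|.
$$

Label them so that $\beta'\ge\beta''$. If the two terms on the right have opposite signs, then

$$
2\beta_i=1+\beta'-\beta'',\qquad\text{and}\qquad\beta'-\beta_i=\beta_i+\beta''-1>0.
$$

Otherwise $2\beta_i=\beta'+\beta''$ with $\beta'\ne\beta''$, and again $\beta'>\beta_i$.

We thus obtain a system $G\beta=g$ with $G$ as in Lemma 4.1. Taking $i=k$ shows that $0$ or $1$ is an exponent. If $\frac12$ is not an exponent, then $g$ is integral and $k\le N-1$, so $q\le3^{N-1}$. If it is, then $2g$ is integral and $k\le N-2$, so $q\le2\cdot3^{N-2}$. $\square$

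**Corollary 4.1.** *For an SDP of order $N\ge2$ with a KKT point, every path is within $O(\nu^{1/2^{N-2}})$ of its limit.*

**Proof:** Combine Theorems 3.1(ii) and 4.2(i). $\square$

## 5. The convex QCQP

We return to (1.1), under the hypotheses used for global convergence in [10].

**Assumption 5.1.** Problem (1.1) has a point with $f(x)<0$, and its solution set is nonempty and bounded.

The set of KKT points is then nonempty and compact. Write $g(x,t)=\nabla f_0(x)+f'(x)^Tt$. By convexity, for $t,\hat t\ge0$,

$$
(g(x,t)-g(\hat x,\hat t))^T(x-\hat x)-(t-\hat t)^T(f(x)-f(\hat x))\ge0. \tag{5.1}
$$

### 5.1. The central path

For $(u,v)\in\Re^n\times\Re^m$, consider the system

$$
g(x,t)+\nu u=0,\qquad r=-f(x)+\nu v>0,\qquad t_jr_j=\nu\quad(j=1,\dots,m). \tag{5.2}
$$

The central path of (1.1) is the case $(u,v)=0$.

**Theorem 5.1.** *Suppose that Assumption 5.1 holds. There are an integer $0\le\ell\le\min\{m,n\}$ and numbers*

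$$
\omega_1,\dots,\omega_m\in\{0,1\}\cup\{2^{-i}:1\le i\le\ell\},
$$

*among which each of $2^{-1},\dots,2^{-\ell}$ occurs, with the following property. For $(u,v)$ near any given point and $\nu>0$ small, (5.2) has a unique solution, and*

$$
x,\qquad r_j/\nu^{\omega_j},\qquad t_j/\nu^{1-\omega_j}
$$

*extend to analytic functions of $(\nu^{1/2^\ell},u,v)$ at $\nu=0$. The last two are positive there. In particular, the central path has ramification index $2^\ell$.*

**Proof:** Write $P^j=(A^j)^TA^j$ with $A^j\in\Re^{n\times n}$. Let $\tau_0$ be a new variable, and put $\tau_j=\nu v_j$ for $j\ge1$. Let $F$ be the block diagonal matrix with blocks

$$
F_j=\begin{bmatrix}I&A^jx\\(A^jx)^T&2(\tau_j-(a^j)^Tx-b_j)\end{bmatrix},\qquad j=0,\dots,m.
$$

The Schur complement of $I$ in $F_j$ is $2r_j$, where $r_j=\tau_j-f_j(x)$.

For $v=0$, the SDP $\min\{\tau_0:F\succeq0\}$ has a Slater point and a nonempty bounded solution set. Hence the linear part of $(x,\tau_0)\mapsto F$ is injective, the dual has a Slater point, and a KKT point exists. The range $L$ of this linear part has dimension $n+1$.

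The terms $\nu v_j$ shift the primal affine space, and adding $\nu u^Tx$ to the objective shifts the dual one. Together they form a shift $\nu R$, with $R$ linear in $(u,v)$. For this $R$ and $W=I$, system (2.2) is the optimality condition for minimizing

$$
\tau_0+\nu u^Tx-\nu\ln\det F.
$$

It is therefore equivalent to (5.2) together with $r_0=\nu$, and Theorem 3.1 applies with $X=F$.

The block $F_j$ is congruent to $\operatorname{diag}(I,2r_j)$ through a matrix that is bounded together with its inverse. So its exponents are $0,\dots,0,\omega_j$, where $\omega_j=\operatorname{ord}r_j$ on the reference path. By (3.5), $2r_j/\nu^{\omega_j}$ is a principal minor of $\tilde X$. It is thus positive and analytic in $(\rho,u,v)$. It is also even in $\rho$, so it is analytic in $(\nu^{1/q},u,v)$. The same holds for $t_j/\nu^{1-\omega_j}=\nu^{\omega_j}/r_j$. Analyticity of $x$ follows from that of $F$ by injectivity.

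A midpoint comes from a single block, so it has the form $\omega_k/2$. By Theorem 4.1(ii), every $\omega_j\in(0,1)$ is half of some $\omega_k$. Repeated doubling must end at $1$. Hence the exponents in $(0,1)$ are exactly $2^{-1},\dots,2^{-\ell}$, and $q=2^\ell$. Since $\omega_0=1$, we have $\ell\le m$. Theorem 4.2(ii) gives $\ell\le n$. $\square$

### 5.2. The smoothing path

Let $\Phi_j(\mu,\lambda)=\phi(\mu,\lambda_j)$ and $\pi_j(\mu,x,\lambda)=\phi(\mu,\lambda_j)\phi(\mu,-f_j(x))$. We take the three coefficient functions of [10] to be $c_i\mu^2$, with $c_1,c_2,c_3>0$. The smoothing function of that paper then reads

$$
H(\mu,x,\lambda)=\begin{pmatrix}\mu\\ g(x,\Phi(\mu,\lambda))+c_1\mu^2x\\ -f(x)+\lambda-\Phi(\mu,\lambda)+c_2\mu^2\lambda+c_3\mu^2\pi(\mu,x,\lambda)\end{pmatrix}.
$$

**Theorem 5.2.** *Suppose that Assumption 5.1 holds, and let $\ell$ be as in Theorem 5.1. For small $\mu>0$, the equation $H(\mu,x,\lambda)=(\mu,0,0)$ has a unique solution $(x(\mu),\lambda(\mu))$. Its ramification index with respect to $\mu$ is*

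$$
\hat q=2^{\max\{\ell-1,0\}}.
$$

*If $\ell\ge2$, then $|\lambda_j(\mu)|\asymp\mu^{1/\hat q}$ for some $j$.*

**Proof:** See Appendix III. $\square$

**Remark 5.1.** Theorem 5.2 shows that the smoothing path is analytic in $\mu$ when $\ell\le1$, and is not even Lipschitz when $\ell\ge2$. Both local hypotheses of [10] imply $\ell\le1$.

(i) Let $(x^*,t^*)$ be a KKT point and $r^*=-f(x^*)$. On the central path, (5.1) gives $t^Tr^*+r^Tt^*\le m\nu$. So $t_j^*>0$ implies $\omega_j=1$, and $r_j^*>0$ implies $\omega_j=0$. Strict complementarity therefore gives $\ell=0$.

(ii) Suppose that all matrices in the generalized Jacobian of $H$ at one of its zeros are nonsingular. By Clarke's inverse function theorem [6], $H$ has a Lipschitz local inverse there. The smoothing path is then Lipschitz, so $\ell\le1$.

## 6. Superlinear convergence without strict complementarity

Joint analyticity lets us carry the high-order predictor of Stoer, Wechs and Mizuno [19] over to (1.2). A related method for SDPs is analyzed in [13] under a uniform regularity condition. The version below needs no such condition. It is local, however, and it takes a multiple of $q$ as input.

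**Algorithm 6.1.**

*Step 0.* Choose a multiple $\bar q$ of $q$, an integer $\kappa\ge\bar q$, and $\theta\in(1,(\kappa+1)/\bar q)$. Let $z^0$ solve (2.2) with $\nu=\nu_0\in(0,1)$ and parameter $(W_0,R)$. Set $k:=0$.

*Step 1.* Compute the Taylor polynomial $\hat z(\sigma)$ of degree $\kappa$ of $\sigma\mapsto z(\sigma^{\bar q};W_k,R)$ at $\sigma=\nu_k^{1/\bar q}$.

*Step 2.* Set $\nu_{k+1}:=\nu_k^\theta$, $z^{k+1}:=\hat z(\nu_{k+1}^{1/\bar q})$ and $W_{k+1}:=(X^{k+1}\circ S^{k+1})/\nu_{k+1}$. Increase $k$ by one and return to Step 1.

Differentiating (2.2) shows that Step 1 requires $\kappa$ linear systems with one common matrix. This matrix is nonsingular by Proposition 2.1.

**Theorem 6.1.** *Suppose that Assumption 2.1 holds, and let $(\bar W,R)\in\mathcal P$. If $\nu_0$ and $\|W_0-\bar W\|$ are sufficiently small, then Algorithm 6.1 is well defined and $z^k$ converges to a solution of (1.2). Moreover $\langle X^k,S^k\rangle\asymp\nu_k$, so the gap tends to zero with Q-order $\theta$.*

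**Proof:** By Theorem 3.1, two bounds hold uniformly for small $\sigma$ and for $W$ in a small closed ball about $\bar W$. The derivative of order $\kappa+1$ of $z(\sigma^{\bar q};W,R)$ is bounded, and the eigenvalues of both matrices are at least a constant times $\sigma^{\bar q}$.

Let $\varepsilon=(\kappa+1)/\bar q-\theta>0$. As long as $W_k$ lies in the ball,

$$
z^{k+1}=z(\nu_{k+1};W_k,R)+O(\nu_{k+1}\nu_k^\varepsilon).
$$

Hence $z^{k+1}$ is positive definite and $W_{k+1}=W_k+O(\nu_k^\varepsilon)$. Since $\kappa\ge\bar q$, we also have $\hat z(\sigma)\in\mathcal M+\sigma^{\bar q}R$ for all $\sigma$.

The sum $\sum_k\nu_k^\varepsilon$ tends to zero with $\nu_0$. So, by induction, the $W_k$ stay in the ball and $z^k=z(\nu_k;W_k,R)$. The $W_k$ also converge, and Theorem 3.1(ii) shows that $z^k$ converges to a solution. Finally, $\langle X^k,S^k\rangle=\nu_k\operatorname{tr}W_k$. $\square$

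## 7. Examples

The following examples show that the results of Sections 4 and 5 are sharp. Examples 7.1 and 7.3 build on the repeated squaring constructions used for error bounds [20, 22].

**Example 7.1.** Let $\mathcal A\subset[0,1]$ be a finite set containing $0$ and $1$. Suppose that each $a\in\mathcal A\cap(0,1)$ equals $(a^-+a^+)/2$ for some $a^-<a^+$ in $\mathcal A$. Put $N=|\mathcal A|$, index rows and columns by $\mathcal A$, and consider

$$
\min\ X_{11}\quad\text{s.t.}\quad X_{00}=1,\quad X_{aa}=NX_{a^-a^+}\ \ (0<a<1),\quad X\succeq0.
$$

The dual slack matrices satisfy $S_{11}=1$ and $S_{a^-a^+}=-\frac N2S_{aa}$, and their other off-diagonal entries are zero.

Both problems have Slater points. For $X$, take a unit diagonal, $X_{a^-a^+}=1/N$, and zeros elsewhere. For $S$, take $S_{aa}=\epsilon^{1-a^2}$. After scaling $S$ to a unit diagonal, its off-diagonal entries tend to zero with $\epsilon$.

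On the central path, $X_{11}+S_{00}=\langle X,S\rangle=N\nu$. Let $\xi_a=\operatorname{ord}X_{aa}$. Then $\xi_0=0$ and $\xi_1\ge1$. The $2\times2$ minors give $2\xi_a\ge\xi_{a^-}+\xi_{a^+}$. The largest minimizer of $\xi_a-a$ therefore cannot lie in $(0,1)$, and so $\xi_a\ge a$ for all $a$. In the same way, $\operatorname{ord}S_{aa}\ge1-a$. Since $S=\nu X^{-1}$, it follows that

$$
X\asymp\operatorname{diag}(\nu^a:a\in\mathcal A).
$$

Together with Theorem 4.1, this gives a complete description. *A finite subset of $[0,1]$ that meets $(0,1)$ is the set of exponents of an SDP with a KKT point if and only if each of its elements in $(0,1)$ is the average of two distinct elements.* The nonempty subsets of $\{0,1\}$ already occur for linear programs.

The set $\{0,2^{2-N},\dots,\frac14,\frac12,1\}$ attains the bounds of Theorem 4.2(i) and Corollary 4.1. The set $\{0,\frac1k,\frac2k,\dots,1\}$ shows that every positive integer $k$ is the ramification index of some SDP.

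**Example 7.2.** Index rows and columns by $0,\dots,N-1$. Let $\mathcal M$ consist of the pairs in which $X$ is arbitrary and $S$ is the symmetric tridiagonal matrix with

$$
S_{00}=1,\qquad S_{jj}=-2X_{j-1,j},\qquad S_{j-1,j}=X_{jj}\qquad(j\ge1).
$$

Then $\langle X,S\rangle=0$ on $\mathcal L$, and $X=0$ gives a solution. The problem is strictly feasible: take $X$ tridiagonal with $X_{jj}=\epsilon^{2j+2}$ and $X_{j-1,j}=-\epsilon^{2j+1}/3$, for small $\epsilon>0$.

On the central path, let $\xi_j=\operatorname{ord}X_{jj}$ and $\eta_j=\operatorname{ord}S_{jj}$. Since $X_{00}=\langle X,S\rangle=N\nu$, we have $\xi_0=1$ and $\eta_0=0$. From $X_{jj}S_{jj}\ge\nu$ we get $\xi_j+\eta_j\le1$. The $2\times2$ minors give

$$
2\eta_j\ge\xi_{j-1}+\xi_j,\qquad 2\xi_j\ge\eta_{j-1}+\eta_j.
$$

Adding these shows that $\xi_j+\eta_j$ is nondecreasing in $j$. So all the inequalities are equalities, and $3\xi_j=2-\xi_{j-1}$. Thus

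$$
\xi_j=\tfrac12\big(1+(-\tfrac13)^j\big).
$$

The denominator of $\xi_{N-1}$ is $3^{N-1}$, so the bound of Theorem 4.2(iii) is attained. For $N=2$, the path is $X_{00}=2\nu$, $X_{01}=-\nu^{2/3}$, $X_{11}=\nu^{1/3}$.

**Example 7.3.** Consider

$$
\min\ x_1^2\quad\text{s.t.}\quad x_{j+1}^2\le x_j\ \ (j=1,\dots,n-1),\qquad x_n\ge0.
$$

Assumption 5.1 holds, with $m=n$. By homogeneity and uniqueness, the central path is $x_j(\nu)=\nu^{2^{-j}}x_j(1)$. Hence $\omega_j=2^{-j}$ and $\ell=n$. Adding inactive constraints, or variables that appear only as squares in the objective, gives $\ell=\min\{m,n\}$ for all $m$ and $n$.

## Appendix

### Appendix I

**Proof of Lemma 2.1:** (i) The matrix $AB$ is similar to $A^{1/2}BA^{1/2}$, so its eigenvalues are real. If $ABv=\lambda v$ for a real unit vector $v$, then $\lambda=v^T(A\circ B)v$.

(ii) The map $Y\mapsto A\circ Y$ is self-adjoint and invertible on the symmetric matrices. Write $\delta A=A\circ Y$. If $Y=0$, then $\delta A=\delta B=0$, so $Y\ne0$. Then

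$$
\langle\delta A,\delta B\rangle=\langle Y,A\circ\delta B\rangle=-\langle B\circ Y,A\circ Y\rangle=-\tfrac12\operatorname{tr}(AYBY)-\tfrac12\langle Y^2,A\circ B\rangle<0.\qquad\square
$$

**Proof of Proposition 2.1:** Let $\mathcal U$ be the set of positive definite pairs in $\mathcal M+\nu R$ with $X\circ S\succ0$. By Lemma 2.1(ii) and Assumption 2.1(i), the map $(X,S)\mapsto X\circ S$ is a local diffeomorphism from $\mathcal U$ to the positive definite cone.

This map is proper. Indeed, let $X\circ S$ range over a compact subset of the cone. Monotonicity, applied with a fixed positive definite pair in $\mathcal M+\nu R$, bounds $(X,S)$. Lemma 2.1(i) keeps $\det X\det S$ away from zero.

The map is therefore a covering of a connected set, and all its fibres have the same size. Kojima, Shindoh and Hara [11] proved that an affine space that satisfies Assumption 2.1(i) and contains a positive definite pair has exactly one such pair with $XS=I$. So every fibre is a single point. $\square$

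### Appendix II

**Proof of Lemma 3.3:** In this proof, blocks are formed by grouping the indices with equal exponents. At $\rho=0$, equation (3.4) says that $U=\tilde X\tilde S$ is block lower triangular and that $U_{bb}+U_{bb}^T=2W_{bb}$ for each block $b$.

A kernel vector of $\partial_y\Psi$ gives a pair $(\delta X,\delta S)\in\mathcal L_0$ for which

$$
\delta U:=\delta X\,\tilde S+\tilde X\,\delta S
$$

is block lower triangular with skew-symmetric diagonal blocks. We must show that this pair is zero.

Factor $\tilde X=GAG^T$, where $G$ is block unit lower triangular and $A\succ0$ is block diagonal. Put

$$
B=G^T\tilde SG,\qquad\delta A=G^{-1}\delta X\,G^{-T},\qquad\delta B=G^T\delta S\,G.
$$

Conjugation by $G$ preserves block lower triangular matrices and their diagonal blocks. So $AB=G^{-1}UG$ is block lower triangular, and hence so is $B$. Being symmetric, $B$ is block diagonal. The diagonal blocks satisfy $A_b\circ B_b=W_{bb}\succ0$.

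In the same way, $\delta A\,B+A\,\delta B=G^{-1}\delta U\,G$ is block lower triangular with skew-symmetric diagonal blocks. For $b<c$ this gives $\delta A_{bc}B_c+A_b\delta B_{bc}=0$, and so

$$
\operatorname{tr}(\delta A_{bc}^T\delta B_{bc})=-\big\|A_b^{-1/2}\delta A_{bc}B_c^{1/2}\big\|_F^2.
$$

On the diagonal it gives $\delta A_{bb}\circ B_b+A_b\circ\delta B_{bb}=0$, to which Lemma 2.1(ii) applies.

Thus every block in which $(\delta A,\delta B)$ is nonzero makes a strictly negative contribution to $\langle\delta A,\delta B\rangle$. But $\langle\delta A,\delta B\rangle=\langle\delta X,\delta S\rangle\ge0$ by (P1). Hence $\delta A=\delta B=0$. Since the $b^h(0)$ are independent, the kernel vector is zero. $\square$

### Appendix III

**Proof of Theorem 5.2:** Put $\nu=\mu^2$, $t=\Phi(\mu,\lambda)$, $r=t-\lambda$ and $s=-f(x)$. Then $t,r>0$ and $t_jr_j=\nu$. The equation $H=(\mu,0,0)$ is equivalent to (5.2) together with

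$$
u=c_1x,\qquad v_j=c_2(t_j-r_j)+c_3t_j\phi(\mu,s_j). \tag{A.1}
$$

*Uniqueness.* The last $m$ equations of $H=(\mu,0,0)$ can be written as

$$
s_j+c_3\nu t_j\phi(\mu,s_j)=(1+c_2\nu)\nu/t_j-c_2\nu t_j.
$$

The left side increases in $s_j$ and in $t_j$, and the right side decreases in $t_j$. So the differences between two solutions satisfy $\Delta t_j\Delta s_j<0$ unless $\Delta t_j=0$. By (5.1), $c_1\nu\|\Delta x\|^2\le\Delta t^T\Delta s$. Hence $\Delta x=0$ and $\Delta t=0$.

*A fixed point equation.* Let $\sigma=\mu^{1/\hat q}$. By Theorem 5.1, the solution $(x,t,r)$ of (5.2) is analytic in $(\sigma,u,v)$ near every point with $\sigma=0$.

The same is true of $\phi(\mu,s_j)$. To see this, let $\gamma=\min\{\omega_j,\frac12\}$ and recall that $s_j=r_j-\nu v_j$. The functions $\mu/\nu^\gamma$ and $s_j/\nu^\gamma$ are analytic, and they do not both vanish at $\sigma=0$. Now $\phi$ is positively homogeneous, and it is analytic away from the origin.

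So (A.1) has the form $(u,v)=\Gamma(\sigma,u,v)$ with $\Gamma$ analytic. At $\sigma=0$, the pair $(x,t)$ is a KKT point, $r=-f(x)$, and $t_j\phi(0,s_j)=t_jr_j=0$. Hence

$$
\Gamma(0,u,v)=(c_1x,\ c_2(t-r)).
$$

This map is continuous on $\Re^{n+m}$ and has bounded range. By Brouwer's theorem it has a fixed point.

*Nonsingularity.* Take two solutions of (5.2) with the same $\nu>0$. They satisfy $\Delta t^T\Delta r\le0$, so (5.1) gives

$$
\Delta u^T\Delta x+\Delta v^T\Delta t\le0. \tag{A.2}
$$

By continuity, (A.2) also holds at $\sigma=0$.

At the fixed point, let $(\delta u,\delta v)$ lie in the kernel of $I-\partial_{(u,v)}\Gamma$. Let $\delta x,\delta t,\delta r$ be the corresponding derivatives of $x,t,r$. Then $\delta u=c_1\delta x$ and $\delta v=c_2(\delta t-\delta r)$.

At $\sigma=0$, $t_j$ vanishes for all $(u,v)$ if $\omega_j<1$, and $r_j$ does so if $\omega_j>0$. Thus $\delta r^T\delta t=0$, and (A.2) yields

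$$
c_1\|\delta x\|^2+c_2\|\delta t\|^2\le0.
$$

So $\delta x=0$, $\delta t=0$ and $\delta r=-f'(x)\delta x=0$. The kernel is therefore trivial.

The implicit function theorem now gives an analytic solution $(u(\sigma),v(\sigma))$ of (A.1). Hence $x$ and $\lambda=t-r$ solve $H=(\mu,0,0)$ and are analytic in $\sigma$.

*The index.* If $\ell\le1$, then $\hat q=1$ and there is nothing more to prove. If $\ell\ge2$, choose $j$ with $\omega_j=2^{-\ell}$. By Theorem 5.1, $r_j\asymp\mu^{1/\hat q}$ and $t_j=o(r_j)$. So $|\lambda_j|\asymp\mu^{1/\hat q}$, and no smaller index is possible. $\square$

## References

1. F. Alizadeh, J.-P.A. Haeberly, and M.L. Overton, "Primal-dual interior-point methods for semidefinite programming: Convergence rates, stability and numerical results," SIAM J. Optim., vol. 8, pp. 746–768, 1998.
2. X. Allamigeon, S. Gaubert, and M. Skomra, "Solving generic nonarchimedean semidefinite programs using stochastic game algorithms," J. Symbolic Comput., vol. 85, pp. 25–54, 2018.
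3. S. Basu and A. Mohammad-Nezhad, "On the central path of semidefinite optimization: Degree and worst-case convergence rate," SIAM J. Appl. Algebra Geom., vol. 6, pp. 299–318, 2022.
4. S. Basu and A. Mohammad-Nezhad, "On the complexity of analyticity in semi-definite optimization," Adv. Appl. Math., vol. 156, 102670, 2024.
5. J. Bochnak, M. Coste, and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.
6. F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.
7. J.X. da Cruz Neto, O.P. Ferreira, and R.D.C. Monteiro, "Asymptotic behavior of the central path for a special class of degenerate SDP problems," Math. Program., vol. 103, pp. 487–514, 2005.
8. D. Goldfarb and K. Scheinberg, "Interior point trajectories in semidefinite programming," SIAM J. Optim., vol. 8, pp. 871–886, 1998.
9. M. Halická, "Analyticity of the central path at the boundary point in semidefinite programming," European J. Oper. Res., vol. 143, pp. 311–324, 2002.
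10. Z.-H. Huang, D. Sun, and G. Zhao, "A smoothing Newton-type algorithm of stronger convergence for the quadratically constrained convex quadratic programming," Comput. Optim. Appl., vol. 35, pp. 199–237, 2006.
11. M. Kojima, S. Shindoh, and S. Hara, "Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices," SIAM J. Optim., vol. 7, pp. 86–125, 1997.
12. Z. Lu and R.D.C. Monteiro, "Limiting behavior of the Alizadeh–Haeberly–Overton weighted paths in semidefinite programming," Optim. Methods Softw., vol. 22, pp. 849–870, 2007.
13. A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, "Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization," arXiv:2611.07080, 2026.
14. R.D.C. Monteiro and J.-S. Pang, "On two interior-point mappings for nonlinear semidefinite complementarity problems," Math. Oper. Res., vol. 23, pp. 39–60, 1998.
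15. G. Pataki and A. Touzov, "How do exponential size solutions arise in semidefinite programming?" SIAM J. Optim., vol. 34, pp. 977–1005, 2024.
16. M. Preiß and J. Stoer, "Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems," Math. Program., vol. 99, pp. 499–520, 2004.
17. S. Sremac, H.J. Woerdeman, and H. Wolkowicz, "Error bounds and singularity degree in semidefinite programming," SIAM J. Optim., vol. 31, pp. 812–836, 2021.
18. J. Stoer and M. Wechs, "Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity," Math. Program., vol. 83, pp. 407–423, 1998.
19. J. Stoer, M. Wechs, and S. Mizuno, "High order infeasible-interior-point methods for solving sufficient linear complementarity problems," Math. Oper. Res., vol. 23, pp. 832–862, 1998.
20. J.F. Sturm, "Error bounds for linear matrix inequalities," SIAM J. Optim., vol. 10, pp. 1228–1248, 2000.
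21. M.J. Todd, K.C. Toh, and R.H. Tütüncü, "On the Nesterov–Todd direction in semidefinite programming," SIAM J. Optim., vol. 8, pp. 769–796, 1998.
22. T. Wang and J.-S. Pang, "Global error bounds for convex quadratic inequality systems," Optimization, vol. 31, pp. 1–12, 1994.
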